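\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Adam}{\textsc{Adam}}
\newcommand{\Ada}{\textsc{Adagrad}}

\begin{document}

\title[A short proof of convergence for adaptive dynamics]{A short proof of convergence for the differential equations of first order adaptive algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belotto da Silva and Gazeau introduced a non-autonomous differential system which models \Adam{} and related algorithms, and showed that the loss converges to a critical value along its bounded trajectories. We prove this theorem, under slightly weaker hypotheses, by integrating two scalar inequalities. The proof needs no invariance principle, no limiting equation, no Barbalat lemma and no prior bound on the moment variables. We also give short proofs of their two companion results. Strict saddles are excluded without invariant manifolds, and for convex losses the rate for \Adam{} improves to $o(1/t)$.
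\end{abstract}

\maketitle

\section{Introduction}

Adaptive algorithms such as \Ada{} \cite{DHS} and \Adam{} \cite{KB} attack the problem
\[
\min_{\theta\in\R^d} f(\theta)
\]
by giving each coordinate its own learning rate, computed from past gradients. Belotto da Silva and Gazeau \cite{BG} describe a large family of such methods by one differential system, equation \eqref{eq:ODE} below, in a position $\theta$, a momentum $m$ and a memory variable $v$. Their central result is the topological convergence theorem \cite[Theorem 3.1]{BG}: if $\theta$ stays bounded, then $f(\theta)$ tends to a critical value and $m$ tends to zero, whether or not $f$ is convex.

The purpose of this note is to give a simpler proof of that theorem. Let $K$ be the kinetic energy of the trajectory, and let $G$ be the squared norm of the gradient, weighted by the learning rates. The argument consists of three observations.
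\begin{enumerate}
\item The energy is dissipated at a rate at least proportional to $K$. Hence $K$ is integrable.
\item The second derivative of $f(\theta(t))$ is at most $CK-cG$, with $c>0$. The loss is bounded below along the trajectory, so $G$ is integrable.
\item The variation of the loss is controlled by $K+G$, and the growth of $\sqrt{v+\eps}$ by $G$. All the limits follow.
\end{enumerate}

Section \ref{sec:model} presents the system. Section \ref{sec:results} states the theorem, followed by the two other convergence results of \cite{BG}, on saddle points and on convex losses. Section \ref{sec:appl} specializes them to some algorithms. The complete proof of the main theorem is \S\ref{ssec:energy} together with Appendix \ref{app:main}. Appendices \ref{app:saddle} and \ref{app:rate} concern only the companion results. No result of \cite{BG} is used.

\subsection{Related work}

The proof in \cite{BG} first bounds $m$ and $v$. It then adjoins the variable $s=1/t$ to get an autonomous vector field which extends to $s=0$, and identifies the $\omega$-limit set through its invariance and an energy modelled on that of Alvarez \cite{Al}. Barakat and Bianchi \cite{BB}, for \Adam{}, and Barakat, Bianchi, Hachem and Schechtman \cite[Theorem 2.1]{BBHS}, for the general system, compare the trajectory with those of a limiting autonomous equation. They allow a more general source term in the equation for $v$, but require its forgetting rate $q(t)$ to have a positive limit.

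The most elementary arguments that we know of are those of Chakrabarti and Chopra \cite{CC1,CC2} and Heredia \cite{He}. They treat related models of \Ada{} and \Adam{} by integral estimates and Barbalat's lemma. Applied to \eqref{eq:ODE}, this approach asks for three things besides the energy estimate: bounds on $m$ and $v$, a uniform continuity argument giving $m\to0$, and a further argument passing from $m\to0$ to $\nabla f(\theta)\to0$. Here all three are replaced by observation (2). That observation also covers the coefficients for which no bound on $v$ is available beforehand (Remark \ref{rk:compare}).

Our ingredients have classical origins. The energy is that of \cite{BG}, up to a time-dependent factor. Differentiating $\ps{\nabla f(\theta)}{\dot\theta}$ is the device of Haraux and Jendoubi \cite{HJ} for damped gradient systems, and a similar cross term enters the strict Lyapunov function of \cite{BB}. Comparing $\sqrt v$ with the accumulated weighted gradients is standard for \Ada{} \cite{DHS}. Our contribution is to notice that, with the weights used below, these estimates close without any bound on $v$ and give the whole theorem.

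Saddle avoidance is usually derived from the center-stable manifold theorem \cite{BG,Lee,PP}. Mu\c{s}at and Boumal \cite{MB} have recently proved a non-autonomous substitute in discrete time by graph transforms. We use only the uniqueness half of Perron's method \cite{Pe}, in the form of a standard weighted $L^2$ estimate, together with the countable covering argument of \cite{PP}.

\section{Presentation of the model}\label{sec:model}

\subsection{The continuous time system}

Squares, quotients and square roots of vectors are taken coordinate by coordinate. The system of \cite{BG} is
\begin{equation}\label{eq:ODE}
\left\{
\begin{aligned}
\dot\theta&=-m/\sqrt{v+\eps},\\
\dot m&=h(t)\nabla f(\theta)-r(t)m,\\
\dot v&=p(t)[\nabla f(\theta)]^2-q(t)v.
\end{aligned}
\right.
\end{equation}
We write $\x=(\theta,m,v)$ for the maximal solution starting from $(\theta_0,m_0,v_0)\in\R^d\times\R^d\times\R^d_{\ge0}$ at a time $t_0>0$. A solution issued from time $0$ can be restarted at any positive time.

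\subsection{Assumptions}

\begin{Assumption}\label{ass:reg}
The loss $f$ is of class $C^2$ on $\R^d$. Each of $h,r,p,q$ is $C^1$, non-negative and non-increasing on $(0,\infty)$.
\end{Assumption}

The coefficients are therefore bounded on $[t_0,\infty)$ and have limits $h_\infty$, $r_\infty$, $p_\infty$, $q_\infty$.

\begin{Assumption}\label{ass:lim}
We have $\eps>0$, $h_\infty>0$ and $4r_\infty>q_\infty$.
\end{Assumption}

\begin{Assumption}\label{ass:bdd}
The curve $\theta(t)$ stays in a bounded set.
\end{Assumption}

Since $\dot v\ge-qv$, we always have $v\ge0$. Under these assumptions the equations for $m$ and $v$ are linear with bounded coefficients and bounded forcing. Nothing blows up in finite time, so the solution is defined on $[t_0,\infty)$.

\subsection{The kinetic energy}\label{ssec:energy}

Along a solution, put $g=\nabla f(\theta)$ and $a=\sqrt{v+\eps}$. Let $f_0$ be a constant lower bound for $f(\theta(t))$, and consider the non-negative functions of time
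\[
F=f(\theta)-f_0,\qquad
K=\frac12\sum_i a_i\dot\theta_i^2=\frac12\sum_i\frac{m_i^2}{a_i},\qquad
G=\sum_i\frac{g_i^2}{a_i}.
\]
The last equation of \eqref{eq:ODE} reads $2a_i\dot a_i=pg_i^2-qv_i$. As $0\le v_i\le a_i^2$, it gives
\begin{equation}\label{eq:a}
-\frac q2\le\frac{\dot a_i}{a_i}\le\frac{p\,g_i^2}{2a_i^2}.
\end{equation}
Differentiating $\dot\theta_i=-m_i/a_i$ gives
\begin{equation}\label{eq:second}
\ddot\theta_i=-h\,\frac{g_i}{a_i}-\Big(r+\frac{\dot a_i}{a_i}\Big)\dot\theta_i .
\end{equation}
From \eqref{eq:second} and the lower bound in \eqref{eq:a} we obtain
\begin{equation}\label{eq:K}
\dot K=-h\dot F-\sum_i\Big(r+\frac{\dot a_i}{2a_i}\Big)a_i\dot\theta_i^2
\le-h\dot F-\Big(2r-\frac q2\Big)K .
\end{equation}

\section{Convergence analysis}\label{sec:results}

\subsection{Topological convergence}

\begin{theorem}[Topological convergence]\label{thm:main}
Let Assumptions \ref{ass:reg}, \ref{ass:lim} and \ref{ass:bdd} hold. As $t\to\infty$, the loss $f(\theta(t))$ tends to a critical value of $f$, both $m(t)$ and $\nabla f(\theta(t))$ tend to $0$, and $v(t)$ has a finite limit. This limit is $0$ if $\int_{t_0}^\infty q=\infty$, in particular if $q_\infty>0$. It is also $0$ if $p\equiv q\equiv0$ and $v_0=0$.
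\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{remark}[Comparison with the original statement]\label{rk:compare}
Theorem \ref{thm:main} contains \cite[Theorem 3.1]{BG}. Our three assumptions follow from Assumptions 1, 4 and 3 of that paper, where $h_\infty,r_\infty,q_\infty$ are called $H(0),R(0),Q(0)$. We do not need its Assumption 2, on the sign of $2r-q/2+\dot h/h$, nor differentiability of the coefficients in $1/t$ at infinity.

The bounds on $v$ invoked in the original proof, \cite[Lemma A.1]{BG}, are uniform in time when $p$ is integrable or $p/q$ is bounded. The hypotheses of the theorem also allow, for instance, $p\equiv1$ and $q\equiv0$. Our proof treats all cases together, because the boundedness of $v$ is one of its conclusions.
\end{remark}

\subsection{Avoiding saddles}

A \emph{strict saddle} is a critical point of $f$ at which the Hessian has a negative eigenvalue.

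\begin{theorem}[Avoiding strict saddles]\label{thm:saddle}
Let Assumptions \ref{ass:reg} and \ref{ass:lim} hold, and fix $t_0>0$. The initial conditions for which $\theta(t)$ converges to a strict saddle form a Lebesgue null set. So do those for which $\theta(t)$ is bounded and accumulates at a strict saddle that is an isolated critical point.
\end{theorem}

The second assertion contains \cite[Theorem 3.2]{BG}, where every critical point other than a local minimum is assumed to be an isolated strict saddle. The further condition imposed there, that $q_\infty>0$ or $p\equiv q\equiv0$, is not needed. The proof is in Appendix \ref{app:saddle}.

\subsection{Rate of convergence}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{ass:reg}, \ref{ass:lim} and \ref{ass:bdd} hold, and let $f$ be convex. Then $f(\theta(t))-\min f=o(1/t)$.
\end{theorem}

The estimate \cite[Theorem 3.4]{BG} also applies outside Assumption \ref{ass:lim}, notably to Nesterov's equation. We include it because it comes from the same identity as Theorem \ref{thm:rate}. The functional and the method are those of \cite{BG}, and we only shorten the computation. Given a minimizer $\theta_\star$, take $f_0=f(\theta_\star)$ and $y=\theta-\theta_\star$, and set
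\begin{gather*}
B(t)=\int_t^\infty e^{-\int_t^s r}\,ds,\qquad A(t)=\int_{t_0}^t hB,\qquad
J=\frac p4\sum_i\frac{g_i^2y_i^2}{a_i},\\
V=\frac12\sum_i a_iy_i^2-B\ps ym,\qquad \mathcal E=A\Big(F+\frac Kh\Big)+V .
\end{gather*}

\begin{proposition}\label{prop:rate}
Let Assumption \ref{ass:reg} hold, with $h>0$ and with either $\eps>0$, or $\eps=0$ and $v_0\in\R^d_{>0}$. Let $f$ be convex with a minimizer $\theta_\star$. Suppose that $B$ is finite and that, from some time $t_1>t_0$ on,
\[
B^2\le\frac Ah,\qquad 3B\le\frac Ah\Big(2r-\frac q2+\frac{\dot h}h\Big).
\]
Then $A(t)F(t)\le\mathcal E(t_1)+\int_{t_1}^tJ$ for $t\ge t_1$. If moreover $\theta$ is bounded and $p=O(q)$ at infinity, then $\int_{t_1}^tJ\le C_1+C_2\int_{t_1}^tq$, with $C_1,C_2$ independent of $t$.
\end{proposition}

Both statements are proved in Appendix \ref{app:rate}.

\section{Application to first order algorithms}\label{sec:appl}

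For a learning rate $s>0$ and $\beta_1,\beta_2\in(0,1)$, let
\[
\gamma_j(t)=\frac{1-\beta_j}{s\,(1-\beta_j^{t/s})},\qquad j=1,2.
\]
The first three rows of the following table are models from \cite[Section 4]{BG}. In the last two rows, $\gamma>0$ is a constant.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $h$ & $r$ & $p$ & $q$\\ \hline
\Adam{} & $\gamma_1$ & $\gamma_1$ & $\gamma_2$ & $\gamma_2$\\ \hline
AdaFom & $\gamma_1$ & $\gamma_1$ & $1/t$ & $1/t$\\ \hline
Heavy ball & $1$ & $\gamma$ & $0$ & $0$\\ \hline
\Ada{} with momentum & $\gamma$ & $\gamma$ & $1$ & $0$\\ \hline
\end{tabular}
\end{center}

\begin{corollary}
Let $f$ be $C^2$ and $\eps>0$. For \Adam{}, suppose also that $3+\beta_2>4\beta_1$. Then Theorems \ref{thm:main}, \ref{thm:saddle} and \ref{thm:rate} apply to the bounded trajectories of all four models. For \Adam{} and AdaFom, $v(t)\to0$ along these trajectories.
\end{corollary}

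\begin{proof}
Each $\gamma_j$ decreases to $(1-\beta_j)/s$. For \Adam{}, the condition $4r_\infty>q_\infty$ is thus $3+\beta_2>4\beta_1$. In the other rows $q_\infty=0<r_\infty$. In the first two rows $\int_{t_0}^\infty q=\infty$.
\end{proof}

For comparison, in the convex case \cite[Corollaries 4.1 and 4.2]{BG} give the rate $O(1/t)$ to a neighbourhood of the minimum for \Adam{}, and the rate $O(\ln t/t)$ for AdaFom. They do not give saddle avoidance for AdaFom.

\section{Conclusion}

The convergence of \eqref{eq:ODE} comes down to the integrability of $K$ and $G$. This also bears on the choice of coefficients. In \cite[\S6.4]{BG}, saddle avoidance appears to call for $q_\infty>0$, and fast convergence for a rapidly decaying $q$. By Theorems \ref{thm:saddle} and \ref{thm:rate}, avoidance and the rate $o(1/t)$ both hold for every $q$ allowed by Assumptions \ref{ass:reg} and \ref{ass:lim}.

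Our constants depend on $\eps$ and on the trajectory. Like the original theorem, Theorem \ref{thm:main} does not cover $\eps=0$, vanishing friction, or the discrete algorithms.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The letter $C$ denotes constants independent of $t$, and integrability refers to $[t_0,\infty)$. Since $\theta$ is bounded, so are $g$ and $\nabla^2f(\theta)$. Since $a_i\ge\sqrt\eps$, we have $\norm{\dot\theta}^2\le CK$, and $\dot a_i/a_i$ is bounded by \eqref{eq:a}. By Cauchy--Schwarz, $\sum_i|g_i\dot\theta_i|\le\sqrt{2GK}$.

\medskip\noindent
\textbf{Step 1: $K$ is integrable.} Let $E=hF+K\ge0$. By \eqref{eq:K}, $\dot h\le0$ and $4r_\infty>q_\infty$, there is $c>0$ such that
\begin{equation}\label{eq:one}
\dot E\le-\Big(2r-\frac q2\Big)K\le-cK\qquad\text{for large }t.
\end{equation}
Hence $E$ converges and $K$ is integrable.

\medskip\noindent
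\textbf{Step 2: $G$ is integrable.} Differentiate $\dot F=\ps g{\dot\theta}$ and use \eqref{eq:second}:
\begin{equation}\label{eq:two}
\begin{aligned}
\ddot F&=\ps{\nabla^2f(\theta)\dot\theta}{\dot\theta}-hG-\sum_i\Big(r+\frac{\dot a_i}{a_i}\Big)g_i\dot\theta_i\\
&\le CK-h_\infty G+C\sqrt{GK}
\ \le\ \Big(C+\frac{C^2}{2h_\infty}\Big)K-\frac{h_\infty}2\,G .
\end{aligned}
\end{equation}
If $G$ were not integrable, we would get $\dot F\to-\infty$, which contradicts $F\ge0$.

\medskip\noindent
\textbf{Step 3: the limits.} By \eqref{eq:a}, $\dot a_i\le CG$, so $a$ is bounded. Consequently $\norm m^2\le CK$ and $\norm g^2\le CG$.

Since $|\dot F|\le G+K$, the function $F$ converges. Then $K=E-hF$ converges too, and its limit is $0$ because it is integrable. Thus $m\to0$.

The function $\norm g^2$ is integrable, and so is its derivative, which is at most $C\norm g\norm{\dot\theta}\le C(G+K)$ in absolute value. Thus $g\to0$. Any accumulation point of $\theta(t)$ is therefore critical, and the value of $f$ there is $\lim f(\theta(t))$.

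Finally, the equation for $v$ gives
\[
v_i(t)+\int_{t_0}^tq\,v_i=v_i(t_0)+\int_{t_0}^tp\,g_i^2 .
\]
The right side converges and $v_i\ge0$. Hence $qv_i$ is integrable and $v_i$ converges, necessarily to $0$ if $q$ is not integrable. If $p\equiv q\equiv0$, then $v\equiv v_0$. \qed

\section{Proof of Theorem \ref{thm:saddle}}\label{app:saddle}

We show that two solutions trapped near a saddle cannot differ, at a given large time, by a non-zero multiple of an unstable eigenvector.

\begin{lemma}\label{lem:line}
Let $M$ be a real $n\times n$ matrix, and let $Mu=\lambda u$ with $\lambda>0$ and $u\in\R^n\setminus\{0\}$. There is $\sigma>0$ such that, for any $T$, the only bounded $C^1$ function $z:[T,\infty)\to\R^n$ with $z(T)\in\R u$ and $\norm{\dot z-Mz}\le\sigma\norm z$ is $z\equiv0$.
\end{lemma}

\begin{proof}
Choose $\mu\in(0,\lambda)$ which is not the real part of an eigenvalue of $M$. The matrix $(\mu+\mathrm i\xi-M)^{-1}$ is continuous in $\xi\in\R$ and tends to $0$ at infinity. Its norm is therefore at most $1/(2\sigma)$ for some $\sigma>0$.

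Extend $z$ to $t<T$ by $z(t)=e^{\lambda(t-T)}z(T)$, so that $\dot z=Mz$ there. The function $w=e^{-\mu t}z$ is continuous and piecewise $C^1$, and $w$ and $\dot w$ decay exponentially at both ends of $\R$. We have $\dot w+(\mu-M)w=e^{-\mu t}(\dot z-Mz)$. Plancherel's identity now gives
\[
2\sigma\norm w_{L^2}\le\norm{(\mu+\mathrm i\xi-M)\widehat w}_{L^2}
=\norm{\dot w+(\mu-M)w}_{L^2}\le\sigma\norm w_{L^2}.
\]
Hence $w\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saddle}]
Write \eqref{eq:ODE} as $\dot\x=X(t,\x)$. The field $X$ is $C^1$ on the open set where $t>0$ and all $v_i>-\eps$. Let $Z$ be the set of points $\x_\star=(\theta_\star,0,v_\star)$ with $\theta_\star$ a strict saddle and $v_\star\in\R^d_{\ge0}$. By Theorem \ref{thm:main}, if $\theta(t)$ converges to a strict saddle, then $\x(t)$ converges to a point of $Z$.

Fix $\x_\star\in Z$, and put $H=\nabla^2f(\theta_\star)$ and $D=\operatorname{diag}(1/\sqrt{v_\star+\eps})$. As $(t,\x)\to(\infty,\x_\star)$, the Jacobian $\partial_\x X$ tends to
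\[
M=\begin{pmatrix}0&-D&0\\ h_\infty H&-r_\infty I&0\\ 0&0&-q_\infty I\end{pmatrix}.
\]
The matrix $DH$ is similar to the symmetric matrix $D^{1/2}HD^{1/2}$, which is not positive semidefinite. So $DH\eta=-\kappa\eta$ for some $\kappa>0$ and some real $\eta\ne0$. Let $\lambda$ be the positive root of $\lambda^2+r_\infty\lambda=h_\infty\kappa$. Then $u=(\eta,-\lambda D^{-1}\eta,0)$ satisfies $Mu=\lambda u$.

Take $\sigma$ from Lemma \ref{lem:line}. Choose a small open ball $U$ around $\x_\star$ and $T_0\ge t_0$ such that $\norm{\partial_\x X-M}\le\sigma$ on $[T_0,\infty)\times\overline U$. For an integer $T\ge T_0$, let $N_T$ be the set of values at time $T$ of the solutions which stay in $\overline U$ for all $t\ge T$. It is closed, by continuous dependence on initial data.

By the mean value inequality, the difference $z$ of two such solutions satisfies $\norm{\dot z-Mz}\le\sigma\norm z$. By the lemma, $N_T$ meets each line parallel to $u$ at most once, so it is null by Fubini's theorem. The solution map from time $t_0$ to time $T$ is a $C^1$ diffeomorphism between open sets, so the preimage of $N_T$ is null as well. Taking the union over $T$, the initial conditions whose solutions eventually stay in $U$ form a null set. Countably many of the balls $U$ cover $Z$, and the first assertion follows.

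If $\theta$ is bounded, its set of accumulation points is connected, and consists of critical points by Theorem \ref{thm:main}. If this set contains an isolated critical point, then $\theta(t)$ converges to that point. The second assertion thus follows from the first.
\end{proof}

\section{Proofs of Theorem \ref{thm:rate} and Proposition \ref{prop:rate}}\label{app:rate}

We have $\dot B=rB-1$ and $a_i\dot y_i=-m_i$, so the terms in $\ps ym$ cancel when $V$ is differentiated. Convexity gives $\ps yg\ge F$. Together with \eqref{eq:a}, this yields
\begin{equation}\label{eq:V}
\dot V=\frac12\sum_i\dot a_iy_i^2+2BK-hB\ps yg\le J+2BK-hBF .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Theorem \ref{thm:main}, $f$ has a critical point $\theta_\star$, which is a minimizer. We have $1/r(t_0)\le B\le1/r_\infty$ and $J\le CG$. By Appendix \ref{app:main}, $V$ is bounded and $J$ and $K$ are integrable. Then \eqref{eq:V} shows that $F$ is integrable, and hence so is $E=hF+K$. By \eqref{eq:one}, $E$ is eventually non-increasing. For large $t$, therefore,
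\[
h_\infty\,tF(t)\le tE(t)\le2\int_{t/2}^tE\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Formulas \eqref{eq:a}--\eqref{eq:K} and \eqref{eq:V} require only $a_i>0$, which holds here because $\dot v\ge-qv$. By \eqref{eq:K}, \eqref{eq:V} and $\dot A=hB$, for $t\ge t_1$ we have
\[
\dot{\mathcal E}\le J+\Big[3B-\frac Ah\Big(2r-\frac q2+\frac{\dot h}h\Big)\Big]K\le J .
\]
Moreover
\[
\mathcal E-AF=\sum_i\frac{(a_iy_i-Bm_i)^2}{2a_i}+\Big(\frac Ah-B^2\Big)K\ge0 .
\]
Integration gives the first claim. Under the additional hypotheses, $\dot v_i\le q\,(C-v_i)$ for large $t$, so $a$ is bounded. The second claim follows by integrating
\[
J\le C\sum_i\frac{p\,g_i^2}{a_i}\le C\sum_i(2\dot a_i+qa_i).\qedhere
\]
\end{proof}

\end{document}
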